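\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\PPV}{\mathsf{PPV}}
\newcommand{\NPV}{\mathsf{NPV}}
\newcommand{\TPR}{\mathsf{TPR}}
\newcommand{\TNR}{\mathsf{TNR}}
\newcommand{\FPR}{\mathsf{FPR}}
\newcommand{\FNR}{\mathsf{FNR}}
\newcommand{\FDR}{\mathsf{FDR}}
\newcommand{\FOR}{\mathsf{FOR}}

\title{Beyond Ratios: A Short Proof Relating\\ Sufficiency, Separation and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Sufficiency} asks a classifier to have the same predictive values in every group, and \textit{separation} asks it to have the same error rates. Gultchin, Cohen-Addad, Giffard-Roisin, Kanade and Mallmann-Trenn showed that a binary classifier meeting both criteria approximately is almost always right or almost always wrong, unless the groups have almost the same base odds. In this paper, we derive their theorem from one short chain of inequalities. After relabeling, one group has both the larger share of positive labels and the larger share of positive predictions. \textit{Separation} then gives that group the smaller share of false positives and \textit{sufficiency} gives it the larger share, so false positives must be rare. The proof yields explicit bounds that are slightly stronger than those originally stated, with no smallness assumption on the tolerances.
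\end{abstract}

\section{Introduction}

When a predictive model informs decisions about people, auditors compare its mistakes across sensitive groups, and their verdict can depend on how the mistakes are counted. The recidivism score COMPAS is the best-known example. ProPublica found that black defendants who did not reoffend were flagged more often than white defendants who did not reoffend \citep{larson}. The vendor answered that flagged defendants reoffended at similar rates in both groups \citep{dieterich}.

Writing $\hat Y$ for the prediction, $Y$ for the label and $A$ for the group, the first audit tests \textit{separation}, $\hat Y \perp A \mid Y$, and the second tests \textit{sufficiency}, $Y \perp A \mid \hat Y$ \citep{barocas}. Chouldechova \citep{chouldechova} and Kleinberg et al.\ \citep{kleinberg} explained the disagreement: when base rates differ, criteria of these two kinds can hold together only in degenerate situations. Gultchin et al.\ \citep[Theorem~1]{gultchin} gave a robust version for binary classifiers, in which each rate may differ across groups by a factor $e^\eps$ and a further additive term $\delta$. Up to $O(\eps+\delta/\eps)$, the classifier is then perfect, or it is perfectly flipped, or the base odds agree.

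Their proof, the only one of this theorem that we know of, expresses the base odds as a ratio of rates. An additive error can change a ratio of small numbers arbitrarily, so the argument must first sort out which rates are small. This takes three cases, one of them split again, seven auxiliary constants, and a claim that turns additive errors into multiplicative ones. We ask: can the theorem be proved without ever dividing by an error rate or a predictive value?

\subsection{Our contributions}

We show that it can. We name the groups and the predicted labels so that base rates and selection rates are ordered in the same way. Counting false positives in two ways then gives
\begin{equation}\label{eq:intro}
(d-2\eps)\,M \le 2\delta,
\end{equation}
where $d$ is the difference in base rates and $M$ is the larger of the two false positive rates. By symmetry, false negative rates obey the same bound. The whole theorem follows by checking whether $d$ exceeds $4\eps$. No auxiliary claim or outside result is used, and small or empty cells of the confusion matrix need no separate treatment.

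Section~\ref{sec:background} discusses earlier arguments. Section~\ref{sec:theory} states the theorem with explicit constants, observes that \eqref{eq:intro} is tight up to absolute constants, and explains the idea. The complete proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\textbf{Arguments through ratios of rates.} The closest work is that of Gultchin et al.\ \citep{gultchin}, to whom the theorem and its $(\eps,\delta)$ definitions are due. They build on Chouldechova's identity \citep{chouldechova}, which ties the base rate to the error rates and the positive predictive value. Morgan and Pass \citep{morgan} had used a similar identity for purely multiplicative tolerances, which corresponds to $\delta=0$, and concluded that base rates are $O(\eps)$-close or the classes are perfectly distinguishable. Our starting point, equation~\eqref{eq:count} below, is the standard fact that also underlies Chouldechova's identity.
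\textbf{Arguments through linear identities} go back to Kleinberg et al.\ \citep{kleinberg}, who compute the total score of a group in two ways and obtain an approximate theorem for calibrated scores with error $O(\sqrt\eps)$. Our double counting is in their spirit, but is applied to a single cell of the confusion matrix.
Recent work has also given \textbf{product forms of the trade-off}. For a globally calibrated score, Elzayn and Goldin \citep[Proposition~1]{elzayn} equate a weighted sum of fairness violations with the mean squared error times a difference in group prevalence. Smola and Smola \citep[Theorem~C.1(ii)]{smola} bound the base-rate difference times the mean absolute error of a score by additive gaps in calibration and class averages. The product shape of \eqref{eq:intro} therefore has precedents. What matters for our purpose is that it assumes no calibration, and that $\eps$ appears only multiplied by $M$.
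Finally, \textbf{other relaxations} of the two criteria have been studied through feasible regions \citep{bell} and $f$-divergences \citep{benger}.

\section{Theoretical Contribution}\label{sec:theory}

\subsection{Separation and Sufficiency}

We work in the setting of \citep{gultchin}. The variables $\hat Y$, $Y$ and $A$ take values in $\{0,1\}$, and both groups have positive probability. Group $a$ has \emph{base rate} $p_a=\Pr[Y=1\mid A=a]$, \emph{selection rate} $q_a=\Pr[\hat Y=1\mid A=a]$ and \emph{base odds} $\rho_a=p_a/(1-p_a)$. We always have $0<p_a,q_a<1$, so the four error rates and their complements are well defined:
\begin{itemize}
\item $\FPR_a=\Pr[\hat Y=1\mid Y=0,A=a]=1-\TNR_a$ (false positive rate),
\item $\FNR_a=\Pr[\hat Y=0\mid Y=1,A=a]=1-\TPR_a$ (false negative rate),
\item $\FDR_a=\Pr[Y=0\mid \hat Y=1,A=a]=1-\PPV_a$ (false discovery rate),
\item $\FOR_a=\Pr[Y=1\mid \hat Y=0,A=a]=1-\NPV_a$ (false omission rate).
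\end{itemize}
The share of false positives in group $a$ is $\Pr[\hat Y=1,Y=0\mid A=a]$. It can be computed by conditioning on either the label or the prediction, and so can the share of false negatives. This gives
\begin{equation}\label{eq:count}
(1-p_a)\,\FPR_a=q_a\,\FDR_a,
\qquad
p_a\,\FNR_a=(1-q_a)\,\FOR_a .
\end{equation}

Nonnegative numbers $x_0,x_1$ are \emph{$(\eps,\delta)$-approximately equal} when $x_i\le e^\eps x_j+\delta$ for all $i,j\in\{0,1\}$. The criterion of \emph{$(\eps,\delta)$-separation} requires this of $\mu_0,\mu_1$ for every $\mu\in\{\TPR,\FNR,\TNR,\FPR\}$. The criterion of \emph{$(\eps,\delta)$-sufficiency} requires it for every $\mu\in\{\PPV,\FDR,\NPV,\FOR\}$.

\subsection{Theoretical Result: Simplifying the Refined Impossibility Result}

Dividing the first equation of \eqref{eq:count} by its analogue for true positives, $p_a\TPR_a=q_a\PPV_a$, gives Chouldechova's identity. Gultchin et al.\ use it in the form
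\[
\rho_a=\frac{\FPR_a}{\TPR_a}\cdot\frac{\PPV_a}{\FDR_a},
\]
together with its counterpart for negative predictions.

\paragraph{How does our argument differ from that of Gultchin et al.?}
The purpose of this division is to cancel the selection rates, which the criteria do not compare directly. The price is that each of the four remaining rates must be bounded away from zero or treated in a case of its own. We keep the selection rates, because all we need to know is which of $q_0,q_1$ is larger. That order is ours to choose, since flipping the classifier reverses it and leaves the theorem unchanged. We obtain the following form of their result.

\begin{thm}[{\citep[Theorem~1]{gultchin}, with explicit constants}]\label{thm:main}
Let $c\in(0,1/2)$, $\eps>0$ and $\delta\ge0$, and suppose that $p_0,p_1,q_0,q_1\in(c,1-c)$. Then $(\eps,\delta)$-separation and $(\eps,\delta)$-sufficiency together imply at least one of these alternatives:
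\begin{enumerate}
\item (Nearly perfect.) In both groups, $\PPV_a,\NPV_a,\TPR_a,\TNR_a\ge 1-\delta/(c\eps)$.
\item (Nearly flipped.) In both groups, $\PPV_a,\NPV_a,\TPR_a,\TNR_a\le \delta/(c\eps)$.
\item (Nearly equal base odds.) The odds $\rho_0,\rho_1$ are $(8\eps/c,\,0)$-approximately equal.
\end{enumerate}
\end{thm}

The statement in \citep{gultchin} treats $c$ as a fixed constant, has $O(\eps+\delta/\eps)$ in place of both $\delta/(c\eps)$ and $8\eps/c$, and further assumes that $\eps$ is small and $0<\delta=o(\eps)$. It is thus contained in Theorem~\ref{thm:main}. The shorter route also loses little. Inequality~\eqref{eq:intro} reads $dM\le 2(\eps M+\delta)$, and the next observation, which is not needed for the theorem, matches it up to a factor of $8$.

\begin{observation}\label{obs:tight}
Let $\eps,\delta\ge0$ and $d,M\in[0,1/2]$ satisfy $dM\le(\eps M+\delta)/4$. Then some triple $(\hat Y,Y,A)$ satisfies $(\eps,\delta)$-separation and $(\eps,\delta)$-sufficiency, with $p_0=q_0=(1-d)/2$, $p_1=q_1=(1+d)/2$ and $\max_a\FPR_a=\max_a\FNR_a=M$.
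\end{observation}

The observation also shows why the theorem cannot be recovered from the fact that all rates differ across groups by $O(\eps+\delta)$. With tolerances $(0,\eps)$ and $d=M=\sqrt\eps/2$, all these differences are at most $\eps$, yet the error and the base-rate difference both have order $\sqrt\eps$. For $\delta=\eps^2$, the theorem gives $O(\eps)$.

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{sec:mainproof}, and its idea is already visible when both criteria hold exactly. Suppose that $p_0<p_1$, and flip the classifier if necessary so that $q_0\le q_1$. The rates no longer depend on the group, so
\[
(1-p_0)\,\FPR=q_0\,\FDR\le q_1\,\FDR=(1-p_1)\,\FPR .
\]
As $1-p_0>1-p_1$, this forces $\FPR=0$. The general proof is this same line with the tolerances carried along.

\section{Conclusion}

We have shown that the theorem of Gultchin et al.\ follows from comparing the share of false positives in two suitably ordered groups. The argument also explains the theorem's three alternatives. Once base rates differ by more than $4\eps$, a classifier meeting both criteria is nearly perfect if its selection rates are ordered like the base rates, and nearly flipped otherwise. It further separates the roles of the tolerances: $\eps$ sets the base-rate difference at which the conflict begins, and $\delta$ sets how much error can remain beyond that point.

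\appendix

\section{Proofs from Section~\ref{sec:theory}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
Exchanging the groups does not affect the statement. Replacing $\hat Y$ by $1-\hat Y$ preserves the hypotheses and alternative~3. It exchanges alternatives~1 and~2, because it turns $(\PPV,\NPV,\TPR,\TNR)$ into $(1-\NPV,1-\PPV,1-\TPR,1-\TNR)$. We may therefore assume that $d=p_1-p_0\ge0$, and then that $q_0\le q_1$.

Let $M=\max_a\FPR_a$. Then
\begin{align*}
(1-p_0)\,M
&\le e^{\eps}(1-p_0)\,\FPR_0+\delta
  &&\text{by \textit{separation},}\\
&= e^{\eps}q_0\,\FDR_0+\delta
  &&\text{by \eqref{eq:count},}\\
&\le e^{2\eps}q_1\,\FDR_1+e^\eps\delta+\delta
  &&\text{by \textit{sufficiency} and $q_0\le q_1\le 1$,}\\
&\le e^{2\eps}\bigl((1-p_1)\,M+2\delta\bigr)
  &&\text{by \eqref{eq:count} and $\FPR_1\le M$.}
\end{align*}
Dividing by $e^{2\eps}$ and using $e^{-2\eps}(1-p_0)\ge(1-2\eps)(1-p_0)\ge 1-p_0-2\eps$, we get
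\[
(d-2\eps)\,M\le2\delta .
\]
The same bound holds with $\max_a\FNR_a$ in place of $M$. Indeed, passing to $(1-\hat Y,1-Y,1-A)$ preserves the hypotheses and the differences $p_1-p_0$ and $q_1-q_0$, and turns $\FPR_a$ into $\FNR_{1-a}$.

If $d>4\eps$, these bounds give $\FPR_a,\FNR_a\le\delta/\eps$ in both groups. Since $q_a,1-q_a>c$, equation~\eqref{eq:count} then gives $\FDR_a,\FOR_a\le\delta/(c\eps)$, so alternative~1 holds. If $d\le4\eps$, alternative~3 holds, because
\[
1\le\frac{\rho_1}{\rho_0}
=\Bigl(1+\frac{d}{p_0}\Bigr)\Bigl(1+\frac{d}{1-p_1}\Bigr)
\le e^{2d/c}\le e^{8\eps/c}. \qedhere
\]
\end{proof}

\subsection{Proof of Observation~\ref{obs:tight}}

\begin{proof}
Let $A$ be uniform and put $m=(1-d)M/2$. In group $a$, give false positives and false negatives probability $m$ each, true positives probability $p_a-m$, and true negatives probability $1-p_a-m$. These numbers are nonnegative, sum to one, and produce the required $p_a$ and $q_a$. Each of the four error rates equals $M$ in one group and $M'=M(1-d)/(1+d)\le M$ in the other. Since $d\le1/2$,
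\[
M-M'=\frac{2dM}{1+d}\le\frac{\eps M+\delta}{2(1+d)}\le\eps M'+\delta .
\]
Hence $M\le e^\eps M'+\delta$. As $M'\le1/2\le1-M$, we also have
\[
1-M'\le 1-M+\eps M'+\delta\le e^\eps(1-M)+\delta .
\]
So the pairs $M,M'$ and $1-M,1-M'$ are both $(\eps,\delta)$-approximately equal, which is what the two criteria require.
\end{proof}

\end{document}
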